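# Sharp Error Bounds for Loopy Belief Propagation on Ferromagnetic Networks: The Complete Graph Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a network with loops, the beliefs computed by loopy belief propagation (LBP) differ from the marginal probabilities. Taga and Mase bounded the difference by Dobrushin's method and tested the bound on the Ising model on the complete graph with four vertices. It was informative only in a restricted region. In this paper, we determine the exact worst-case error of LBP for the ferromagnetic Ising model on $d$-regular graphs, for every degree, coupling and field. The worst case is the complete graph $K_{d+1}$, because every node of every graph of minimum degree $d$ has at least the magnetization of $K_{d+1}$. We also show that passing to a covering network never increases the error. For arbitrary ferromagnetic networks with couplings at most $J$ and fields at least $h$, we bound the relative error of the magnetization at every node by $3^{-1/3}Jh^{-4/3}$. The constant is optimal within a factor of two. None of the results assumes large girth or absence of phase transition.

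## 1 Introduction

Belief propagation (BP) computes the marginal probabilities of a network without loops by passing messages along its edges (Pearl [16]). The same updates are routinely run on networks with loops, where they are called loopy BP (LBP). The resulting beliefs are approximations, and one wants to know how wrong they can be.

Weiss [22] showed that LBP performs exact inference on the computation tree, and Tatikonda and Jordan [20] related its convergence to Gibbs measures on that tree. Taga and Mase [19] compared such a measure with the original distribution and obtained an error bound at each node. In their experiments on the complete graph $K_4$, the bound was nontrivial roughly where Dobrushin's condition holds. Ihler [9] and Mooij and Kappen [14] later gave bounds that propagate worst-case boundary conditions. These too are most effective for weak interactions.

More is known for ferromagnetic Ising models with positive fields. Dembo and Montanari [6] proved that LBP is asymptotically exact at all temperatures on locally tree-like graphs. Koehler [11] proved that it converges quickly to the Bethe optimum on every graph. Carlson, Davies, Kolla and Perkins [4] showed that the Cayley tree bounds the average magnetization from above. To bound the error on networks with short loops, one needs a matching inequality from below.

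Extremal results of this kind are known for partition functions. Ruozzi [17] compared a network with its coverings. Sah, Sawhney, Stoner and Zhao [18] showed that complete graphs maximize ferromagnetic partition functions, and Lee and Seo [12] showed that they minimize antiferromagnetic ones. Such inequalities cannot be differentiated to give inequalities for marginals. Davies and LeBlanc [5] studied extremal magnetizations of antiferromagnets on cubic graphs.

In this paper, we prove the sharp lower bound for ferromagnetic marginals, node by node. It gives the exact worst-case error of LBP on regular graphs. In particular, the test network of [19] is the worst cubic network at every ferromagnetic coupling and every field. We also prove that marginals are monotone under coverings, and we give an error bound for arbitrary degrees and weights. We are not aware of earlier proofs of these three results.

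Sect. 2 describes the model and the algorithm. Sect. 3 collects the correlation inequalities we use. The main results are proved in Sect. 4. Sect. 5 evaluates the worst-case error for degree three and for large degree. Sect. 6 contains concluding remarks.

## 2 BP Algorithm and Computation Trees for Ising Networks

A *network* is a finite set $G$ of nodes with symmetric couplings $J_{ij}\ge0$, $J_{ii}=0$, and fields $h_i\ge0$. Its distribution is

$$p(x)=\frac1Z\exp\Big(\sum_{\{i,j\}}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{-1,1\}^G .$$

The case where all fields are nonpositive follows by reversing the spins. Nodes $i,j$ are neighbors if $J_{ij}>0$, and $\partial i$ is the set of neighbors of $i$. The *magnetization* of $i$ is $m_i=\mathbf E\,x_i$, written $m_i^G$ when necessary. The *homogeneous network* $(J,h)$ on a simple graph has coupling $J$ on every edge and field $h$ at every node.

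A node is *clamped* if its spin is conditioned to be $+1$. This is the limit in which its field tends to infinity. For the other nodes, clamping $j$ is the same as deleting $j$ and adding $J_{ij}$ to each $h_i$.

We write the message from $i$ to $j$ as a multiple of $\exp(u_{ij}x_j)$. As in [19], LBP starts from constant messages. Thus $u^{(0)}_{ij}=0$ and

$$u_{ij}^{(n+1)}=\operatorname{artanh}\Big(\tanh J_{ij}\,\tanh\Big(h_i+\sum_{k\in\partial i\setminus\{j\}}u_{ki}^{(n)}\Big)\Big).\tag{1}$$

After $n$ steps, the belief at $i$ has mean

$$B_i^{(n)}=\tanh\Big(h_i+\sum_{k\in\partial i}u^{(n)}_{ki}\Big).$$

By induction, $u_{ij}^{(n)}$ is nondecreasing in $n$ and lies in $[0,J_{ij}]$. So LBP converges, and we denote the limits by $u_{ij}$ and $B_i$. The limiting belief is $b_i(x_i)=(1+B_ix_i)/2$, and its *error* is

$$e_i=|p(x_i)-b_i(x_i)|=\tfrac12|B_i-m_i| .$$

The *computation tree* $T_i^{(n)}$ has one node for each non-backtracking walk of length at most $n$ from $i$. Each walk is joined to its one-step extensions, and couplings and fields are copied from $G$. The magnetization of the root of $T_i^{(n)}$ is $B_i^{(n)}$ [20, 22].

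A map $\pi:\tilde G\to G$ is a *covering* if it maps $\partial i$ bijectively onto $\partial\pi(i)$ for every $i$, and preserves the fields and the couplings of edges. Then $i$ and $\pi(i)$ have the same computation trees, and hence the same beliefs.

## 3 Correlation Inequalities and Clamping

Put

$$\chi_{ij}=\frac{\partial m_i}{\partial h_j}=\operatorname{Cov}(x_i,x_j),\qquad \chi_{ijk}=\frac{\partial^2m_i}{\partial h_j\,\partial h_k}.$$

We use two classical facts, valid for nonnegative couplings and fields.

* **(G)** *Griffiths' inequalities* [10]. The magnetization $m_i$ is nondecreasing in every coupling and every field. In particular, $\chi_{ij}\ge0$ and $m_i\ge\tanh h_i$.
* **(GHS)** *The Griffiths–Hurst–Sherman inequality* [8]. We have $\chi_{ijk}\le0$ for all $i,j,k$, distinct or not.

By (GHS), $m_i$ is concave along any segment of nonnegative field vectors whose direction is nonnegative.

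Also, $\chi_{ij}>0$ in a connected network without clamped nodes. Indeed, by (GHS), clamping all nodes off a shortest path from $i$ to $j$ does not increase $\chi_{ij}$. What remains is a two-state Markov chain whose consecutive spins have strictly positive covariance.

Fix a node $i$. For $A\subset G$, let $F_i(A)$ be the magnetization of $i$ when $A$ is clamped. By (G), $F_i$ is nondecreasing. By (GHS), the gain in $m_i$ from raising $h_j$ is nonincreasing in the other fields. Letting fields tend to infinity gives

$$F_i(A\cup\{j\})-F_i(A)\ \ge\ F_i(A'\cup\{j\})-F_i(A'),\qquad A\subset A',\ j\notin A'.\tag{2}$$

This submodularity was observed by Bresler, Koehler and Moitra [3]. We need two consequences of it. The first is a standard property of submodular functions (cf. Lovász [13]).

**Proposition 1.** *Let $S$ be a random subset of $A$ with $\mathbf P(j\in S)\ge q$ for every $j\in A$. Then*

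$$\mathbf E\,F_i(S)\ge(1-q)F_i(\emptyset)+qF_i(A).$$

*Proof.* Write $A=\{j_1,\dots,j_r\}$ and $A_k=\{j_1,\dots,j_k\}$. By (2),

$$F_i(S)-F_i(\emptyset)=\sum_k\big[F_i(S\cap A_k)-F_i(S\cap A_{k-1})\big]\ge\sum_k1_{\{j_k\in S\}}\big[F_i(A_k)-F_i(A_{k-1})\big].$$

The brackets on the right are nonnegative. Taking expectations gives the claim. □

The second consequence is a version for general networks of an estimate of Dembo and Montanari [6] for trees.

**Proposition 2.** *Suppose all fields are at least $h>0$, and let $S_r$ be the set of nodes at distance $r$ from $i$. Then $F_i(S_R)\le m_i+1/(hR)$ for every $R\ge1$.*

*Proof.* Add $s$ to every field. The magnetization of $i$ is a nonnegative concave function of $s\ge-h$, so its derivative at $s=0$ satisfies $\sum_j\chi_{ij}\le m_i/h\le1/h$. Moreover,

$$F_i(\{j\})-m_i=\frac{\chi_{ij}}{1+m_j}\le\chi_{ij}.$$

By (2), it follows that $\sum_{r=1}^R[F_i(S_r)-m_i]\le1/h$. For $r\le R$, the Markov property gives $F_i(S_r)=F_i(S_r\cup S_R)\ge F_i(S_R)$. The claim follows. □

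## 4 Sharp Comparison of Marginal Probabilities and Beliefs

We first bound marginals from below by those of a complete graph. Let $\xi$ be a standard normal variable. For real $N\ge1$, define

$$W_N(t,s)=\mathbf E\cosh^N(s+\sqrt t\,\xi),\qquad M_N(t,s)=\frac1N\,\partial_s\log W_N(t,s).$$

If $N$ is an integer, then $W_N(t,s)=2^{-N}\sum_x\exp(sX+tX^2/2)$, where $X=x_1+\dots+x_N$. Hence $M_N(J,h)$ is the magnetization of the homogeneous network $(J,h)$ on $K_N$.

In general, $M_N$ is a weighted average of $\tanh(s+\sqrt t\,\xi)$. It is continuous for $t\ge0$ and satisfies $|M_N|\le1$, $M_N(0,s)=\tanh s$ and $M_N(t,0)=0$. Since $\partial_tW_N=\frac12\partial_s^2W_N$, it solves the viscous Burgers equation

$$\partial_tM_N-\tfrac12\partial_s^2M_N=N\,M_N\,\partial_sM_N .\tag{3}$$

This equation for the complete graph is classical [2, 15]. Newman [15] used (GHS) to obtain a Burgers inequality without the second-order term, which gives mean-field upper bounds. We keep the second-order term and apply (GHS) to the pairs of nodes that are *not* joined. This gives an inequality in the opposite direction.

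**Proposition 3.** *Let $(a_{jk})$ be a symmetric matrix with entries in $[0,1]$ and $a_{jj}=1$. Let $m_i(t,s)$ be the magnetization for couplings $ta_{jk}$, $j\ne k$, and constant field $s$. Then*

$$\partial_tm_i-\tfrac12\partial_s^2m_i=\sum_k\chi_{ik}\sum_ja_{jk}m_j+\tfrac12\sum_{j,k}(1-a_{jk})(-\chi_{ijk}).\tag{4}$$

*For $t,s\ge0$, every term on the right is nonnegative.*

*Proof.* We have $\partial_tm_i=\frac12\sum_{j,k}a_{jk}\operatorname{Cov}(x_i,x_jx_k)$, where the diagonal terms vanish because $x_j^2=1$. The quantities $\chi_{ijk}$ are third derivatives of $\log Z$, so they are symmetric in their indices. Differentiating $\mathbf E\,x_jx_k=\chi_{jk}+m_jm_k$ in $h_i$ therefore gives

$$\operatorname{Cov}(x_i,x_jx_k)=\chi_{ijk}+m_j\chi_{ik}+m_k\chi_{ij}$$

for all $j,k$, including $j=k$. Since $\partial_s^2m_i=\sum_{j,k}\chi_{ijk}$, we obtain (4). The signs follow from (G) and (GHS). □

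**Theorem 1.** *Let $J,h>0$ and $N\ge1$. Suppose every node of a network satisfies*

$$h_i\ge h,\qquad \sum_j\min\{J_{ij},J\}\ge(N-1)J .$$

*Then $m_i\ge M_N(J,h)$ for every $i$.*

*In particular, the homogeneous network $(J,h)$ on a connected graph with all degrees at least $d$ satisfies $m_i\ge M_{d+1}(J,h)$ at every node. If equality holds at some node, the graph is $K_{d+1}$.*

*Proof.* Put $a_{jk}=\min\{J_{jk}/J,1\}$ for $j\ne k$, and $a_{jj}=1$. Then $\sum_ja_{jk}\ge N$ for every $k$. By (G), it suffices to show that

$$w_i(t,s)=m_i(t,s)-M_N(t,s)$$

is nonnegative on $[0,J]\times[0,\infty)$ for every $i$.

We have $w_i=0$ when $t=0$ or $s=0$, and $w_i\ge\tanh s-1$ everywhere. Fix $\lambda>N|G|$ and suppose that some $w_i$ takes a negative value. Then $e^{-\lambda t}w_i(t,s)$ attains a negative minimum over all triples $(i,t,s)$, at a triple with $t>0$ and $s>0$. At that triple,

$$\partial_sw_i=0,\qquad\partial_s^2w_i\ge0,\qquad\partial_tw_i\le\lambda w_i,\qquad m_j\ge m_i\ge0\ \text{ for all }j.$$

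By the last property and Proposition 3,

$$\partial_tm_i-\tfrac12\partial_s^2m_i\ge N\,m_i\,\partial_sm_i .$$

Subtract (3) and use $\partial_sM_N=\partial_sm_i$. Since $w_i<0$ and $\partial_sm_i=\sum_k\chi_{ik}\le|G|$, we get

$$\lambda w_i\ \ge\ \partial_tw_i-\tfrac12\partial_s^2w_i\ \ge\ N\,w_i\,\partial_sm_i\ \ge\ N|G|\,w_i .$$

This contradicts $\lambda>N|G|$ and proves the inequality.

Now take a homogeneous network with $N=d+1$, and suppose $w_i(J,h)=0$. This is a minimum of $w_i$, so at $(J,h)$ we have $\partial_sw_i=0$ and $\partial_tw_i-\frac12\partial_s^2w_i\le0$. Subtracting (3) from (4) gives

$$0\ \ge\ \sum_k\chi_{ik}\Big(\sum_ja_{jk}m_j-NM_N\Big)+\tfrac12\sum_{j,k}(1-a_{jk})(-\chi_{ijk}).$$

Every term is nonnegative, because $m_j\ge M_N>0$. So every term vanishes.

Differentiating $\chi_{ii}=1-m_i^2$ gives $-\chi_{iik}=2m_i\chi_{ik}>0$. Hence $a_{ik}=1$ for all $k$, so $i$ is adjacent to every other node. The term $k=i$ of the first sum then gives $NM_N=\sum_jm_j\ge|G|M_N$. Thus $|G|\le d+1$, and the graph is $K_{d+1}$. □

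We next compare a network with its coverings. The hypothesis below is weaker than that of a covering, which makes an induction possible.

**Theorem 2.** *Let $G$ and $H$ be networks, where some nodes of $G$ may be clamped. Let $\pi:G\to H$ be a map such that every unclamped node $i$ satisfies*

$$h_i\ge h^H_{\pi(i)},\qquad\sum_{j\in\pi^{-1}(c)}J_{ij}\ge J^H_{\pi(i)c}\quad\text{for all }c\ne\pi(i).\tag{5}$$

*Then $m_i^G\ge m^H_{\pi(i)}$ for every $i\in G$.*

*Proof.* We use induction on $|H|$ and, for fixed $|H|$, on the number of nodes of $H$ with positive field. If there is no such node, then $m^H\equiv0$ and the claim holds.

Otherwise choose $c$ with $\eta=h_c^H>0$. Let $A$ be the set of unclamped nodes in $\pi^{-1}(c)$. By (G), we may assume that the fields on $A$ equal $\eta$. Let $G_0$ be $G$ with the fields on $A$ set to zero, and let $F_i$ refer to $G_0$. Let $H_0$ be $H$ with the field at $c$ set to zero, and let $H_1$ be $H$ with $c$ clamped. Then

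$$F_i(\emptyset)\ge m^{H_0}_{\pi(i)},\qquad F_i(A)\ge m^{H_1}_{\pi(i)} .\tag{6}$$

The first inequality is the induction hypothesis for $(G_0,H_0)$. In the second, both sides equal $1$ if $\pi(i)=c$. For the other nodes, delete $\pi^{-1}(c)$ and $c$, and add their couplings to the remaining fields. This preserves (5), so the induction hypothesis applies again.

We now represent the fields on $A$ by random clamping, as in the Edwards–Sokal coupling [7]. Draw $x$ from the distribution of $G$. Put each $j\in A$ with $x_j=1$ into a set $S$, independently with probability $1-e^{-2\eta}$. A node of $A\setminus S$ contributes the factor $e^{-\eta}$ to the joint weight, whichever spin it has. Hence, given $S$, the spins follow $G_0$ with $S$ clamped. Therefore

$$m_i^G=\mathbf E\,F_i(S),\qquad\mathbf P(j\in S)=q(m_j^G),\qquad\text{where } q(y)=\tfrac12(1-e^{-2\eta})(1+y).$$

Let $y_*=\min_{j\in A}m_j^G$, with $y_*=1$ if $A$ is empty. For $v\in H$ put

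$$L_v(y)=(1-q(y))\,m_v^{H_0}+q(y)\,m_v^{H_1}.$$

This function is affine, with slope in $[0,\frac12]$. Proposition 1 and (6) give

$$m_i^G\ge L_{\pi(i)}(y_*).\tag{7}$$

The same random clamping, applied to the single node $c$ of $H$, gives $m_v^H=L_v(m_c^H)$ for every $v$.

If $A$ is nonempty, apply (7) at a node attaining $y_*$. This gives $y_*\ge L_c(y_*)$. The function $y-L_c(y)$ is strictly increasing and vanishes at $m_c^H$, so $y_*\ge m_c^H$. This also holds when $A$ is empty. Now (7) gives $m_i^G\ge L_{\pi(i)}(m_c^H)=m^H_{\pi(i)}$ for every $i$. □

**Corollary 1.** *Suppose all fields of $G$ are positive. Then $m_i\le B_i$ for every $i$. If $\pi:\tilde G\to G$ is a finite covering, then*

$$m^G_{\pi(i)}\le m_i^{\tilde G}\le B_{\pi(i)} .$$

*Thus the error of LBP at a node of a covering is at most the error at its image.*

*Proof.* Let $h=\min_jh_j$. Clamp the nodes at depth $n$ of $T_i^{(n)}$, and map each walk to its endpoint in $G$. This map satisfies (5). Theorem 2 and Proposition 2 give $m_i\le B_i^{(n)}+1/(hn)$, and we let $n\to\infty$. A covering also satisfies (5) and preserves beliefs, so the remaining statements follow. □

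We can now determine the worst-case error. On a $d$-regular graph with homogeneous parameters $(J,h)$, every belief has mean

$$B(d,J,h)=\tanh(h+du),$$

where $u$ is the least nonnegative solution of $\tanh u=\tanh J\,\tanh(h+(d-1)u)$.

**Theorem 3.** *Let $d\ge2$ and $J,h>0$. At every node of the homogeneous network $(J,h)$ on a connected $d$-regular graph,*

$$M_{d+1}(J,h)\le m_i\le B(d,J,h).$$

*Consequently,*

$$|p(x_i)-b_i(x_i)|\ \le\ E_d(J,h):=\tfrac12\big(B(d,J,h)-M_{d+1}(J,h)\big),\tag{8}$$

*with equality if and only if the graph is $K_{d+1}$. The upper bound on $m_i$ is approached as the girth tends to infinity.*

*Proof.* The inequalities and the case of equality follow from Theorem 1 and Corollary 1. If the girth exceeds $2n$, then $T_i^{(n)}$ is a subgraph of $G$, so $m_i\ge B_i^{(n)}$ by (G). The last quantity does not depend on the graph and tends to $B(d,J,h)$. □

At $h=0$, both $m_i$ and $B_i$ vanish. By symmetry, the worst-case error is therefore known on the whole half-plane $J\ge0$.

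Theorem 2 also has a consequence for Gibbs measures on infinite graphs. It is the Ising counterpart of the covering inequality for percolation of Benjamini and Schramm [1]. (For a covering conjecture about Lee–Yang zeros, see Watanabe [21].)

Take homogeneous parameters $(J,h)$ on a connected locally finite graph $\Gamma$. Let $m_i^{+,R}(\Gamma)$ be the magnetization of $i$ in the ball of radius $R$ around $i$, with the nodes at distance $R$ clamped. It decreases in $R$ to the magnetization $m_i^+(\Gamma)$ of the plus state. The critical coupling $J_c(\Gamma)$ is the infimum of those $J$ for which $m_i^+(\Gamma)>0$ at $h=0$.

**Corollary 2.** *Let $\pi:\tilde\Gamma\to\Gamma$ be a covering of connected locally finite graphs. Then $m_i^+(\tilde\Gamma)\ge m^+_{\pi(i)}(\Gamma)$ for all $J>0$ and $h\ge0$. In particular, $J_c(\tilde\Gamma)\le J_c(\Gamma)$.*

*Proof.* Let $h>0$. Apply Theorem 2 to the balls of radius $R$ around $i$ and $\pi(i)$, with the nodes at distance $R$ clamped in the first ball only. Together with Proposition 2, this gives

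$$m_i^{+,R}(\tilde\Gamma)\ge m^{+,R}_{\pi(i)}(\Gamma)-\frac1{hR}.$$

Let $R\to\infty$. As a function of $h$, each $m^+$ is an infimum of continuous nondecreasing functions, so it is right-continuous. This gives the case $h=0$. □

Finally, we bound the error on networks with arbitrary degrees and weights. The main step is a reverse mean-field inequality.

**Proposition 4.** *Let $0<\kappa\le1$, and suppose $J_{ij}\le\kappa h_j$ for all $j$. Then*

$$(\operatorname{artanh}m_i-h_i)(1+\kappa m_i)\ \ge\ \sum_jJ_{ij}m_j .\tag{9}$$

*Proof.* Delete $i$ and give each remaining node $j$ the field $h_j+sJ_{ij}$. Let $Z(s)$ be the partition function, and put $g=(\log Z)'$. Thus $g(s)$ is the mean of $\sum_jJ_{ij}x_j$ in this network. The fields are nonnegative for $s\ge-1/\kappa$, so $g$ is nonnegative and concave there.

Let $P+Qs$ be the affine function that agrees with $g$ at $s=\pm1$. By concavity,

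$$\operatorname{artanh}m_i-h_i=\tfrac12\log\frac{Z(1)}{Z(-1)}=\tfrac12\int_{-1}^1g(s)\,ds\ \ge\ P .$$

Concavity also gives $P-Q/\kappa\ge g(-1/\kappa)\ge0$, so $Q\le\kappa P$. Conditioning on $x_i$, we obtain

$$\sum_jJ_{ij}m_j=\mathbf E\,g(x_i)=P+Qm_i\le P(1+\kappa m_i).$$

The two displays give (9). □

**Theorem 4.** *Suppose all couplings of a network are at most $J$ and all fields are at least $h$, where $J,h>0$. Then, at every node,*

$$\Big(1-\frac{J}{3^{1/3}h^{4/3}}\Big)B_i\ \le\ m_i\ \le\ B_i .\tag{10}$$

*Proof.* The upper bound is Corollary 1. Put $\kappa=J/h$ and $\rho=\min_jm_j/B_j\in(0,1]$. We must show that $1-\rho\le\kappa(3h)^{-1/3}$.

If $\kappa>1$, this follows from

$$1-\rho\le1-\tanh h\le\frac1{1+h}\le(3h)^{-1/3}.$$

So assume $\kappa\le1$. The messages are nonnegative and $\operatorname{artanh}$ is convex on $[0,1)$. Hence (1) gives

$$u_{ji}\le\operatorname{artanh}(B_j\tanh J_{ij})\le J_{ij}B_j ,$$

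and so $\operatorname{artanh}B_i-h_i\le\sum_jJ_{ij}B_j$.

Let $i$ attain $\rho$, and write $m=m_i$ and $y=\operatorname{artanh}m$. By (9),

$$(y-h_i)(1+\kappa m)\ \ge\ \rho\sum_jJ_{ij}B_j\ \ge\ \rho\operatorname{artanh}(m/\rho)-\rho h_i .$$

Subtract $y-h_i$ and use $m(y-h_i)\le y^2$. This gives

$$\kappa y^2\ \ge\ (1-\rho)h+\rho\operatorname{artanh}(m/\rho)-y .$$

Since $\rho^{-2k}-1\ge2k(1-\rho)$, the power series of $\operatorname{artanh}$ yields

$$\rho\operatorname{artanh}(m/\rho)-y=\sum_{k\ge1}(\rho^{-2k}-1)\frac{m^{2k+1}}{2k+1}\ \ge\ (1-\rho)\Big(\frac m{1-m^2}-y\Big).$$

The last bracket equals $\frac12\sinh2y-y$, which is at least $\frac23y^3$. By the inequality of arithmetic and geometric means,

$$\kappa y^2\ \ge\ (1-\rho)\Big(h+\frac{y^3}3+\frac{y^3}3\Big)\ \ge\ (1-\rho)(3h)^{1/3}y^2 .$$

Dividing by $y^2>0$ gives the claim. □

The bound of [19] sums the influences of all neighbors of a node, whereas (10) involves only the largest single coupling. For couplings at most $\beta/d$ and fixed $h$, it gives an error $O(1/d)$ for every $\beta$, whatever the size and shape of the network.

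## 5 Numerical Examples and Large Degrees

We first return to the example of [19]. For $d=3$,

$$M_4(J,h)=\frac{e^{6J}\sinh4h+2\sinh2h}{e^{6J}\cosh4h+4\cosh2h+3e^{-2J}} .$$

Theorem 1 of [19] bounds the error by $\min\{1,3c\}$, where $c$ is the entry of Dobrushin's interdependence matrix for an edge. From its definition,

$$c=\frac{\sinh2J}{\cosh2J+\min_{k\in\{0,\pm2\}}\cosh2(h+kJ)} .$$

Table 1 compares this bound with (8). The last column is attained on $K_4$, so no bound valid for all cubic graphs can be smaller.

**Table 1.** Error bounds for cubic graphs, rounded to four decimals.

| $J$ | $h$ | $B(3,J,h)$ | $M_4(J,h)$ | $\min\{1,3c\}$ | $E_3(J,h)$ |
|---|---|---|---|---|---|
| 0.1 | 0.2 | 0.2663 | 0.2647 | 0.2990 | 0.0008 |
| 0.2 | 0.2 | 0.3674 | 0.3499 | 0.5699 | 0.0088 |
| 0.5 | 0.2 | 0.8375 | 0.5779 | 1 | 0.1298 |
| 0.5 | 1.0 | 0.9847 | 0.9836 | 1 | 0.0005 |
| 1.0 | 0.5 | 0.9979 | 0.9614 | 1 | 0.0182 |

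For large degree, the worst-case error has a simple form at every temperature.

**Proposition 5.** *Fix $\beta,h>0$. Let $\mu$ be the positive solution of $\mu=\tanh(h+\beta\mu)$, and put $z=\beta(1-\mu^2)$. Then $z<1$, and as $N\to\infty$,*

$$E_{N-1}(\beta/N,h)=\frac{\mu z^3}{2N(1-z)^2}+o(1/N).$$

*Proof.* On $[0,\infty)$, the function $\tanh(h+\beta y)-y$ is strictly concave, positive at $0$ and eventually negative. So $\mu$ is unique and $z<1$.

Put $\varphi(y)=\log\cosh(h+\beta y)-\beta y^2/2$. By a change of variables, $M_N(\beta/N,h)$ is the mean of $\tanh(h+\beta y)$ under the density proportional to $e^{N\varphi(y)}$. The mean of $\varphi'$ is zero, so $M_N$ is also the mean of $y$.

Since $\varphi(y)>\varphi(-y)$ for $y>0$, the unique global maximum of $\varphi$ is at $\mu$. There $\varphi''=-\beta(1-z)$ and $\varphi'''=-2\beta^2\mu z$. Laplace's method gives

$$M_N=\mu+\frac{\varphi'''(\mu)}{2N\varphi''(\mu)^2}+o(1/N)=\mu-\frac{\mu z}{N(1-z)^2}+o(1/N).$$

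For LBP with $d=N-1$, put $y_N=\tanh(h+(N-2)u)>0$. Then $u=\beta y_N/N+O(N^{-3})$, and so

$$y_N=\tanh\big(h+\beta(1-2/N)y_N\big)+O(N^{-2}).$$

Hence $y_N\to\mu$, and linearizing gives $y_N=\mu-2\mu z/(N(1-z))+o(1/N)$. Also,

$$B=\tanh(\operatorname{artanh}y_N+u)=y_N+\frac{\mu z}N+o(1/N).$$

Therefore

$$B-M_N=\frac{\mu z}N\Big(1-\frac2{1-z}+\frac1{(1-z)^2}\Big)+o(1/N)=\frac{\mu z^3}{N(1-z)^2}+o(1/N).\qquad\square$$

Proposition 5 shows that Theorem 4 is nearly optimal. For small $h$, choose $\mu=(3h/4)^{1/3}$ and $\beta=(\operatorname{artanh}\mu-h)/\mu$. Then $\beta=1-\mu^2+O(\mu^4)$ and $1-z=2\mu^2+O(\mu^4)$. On $K_N$ with $J=\beta/N$,

$$\lim_{N\to\infty}\frac{1-m_i/B_i}{J}=\frac{z^3}{\beta(1-z)^2}=\big(1+o(1)\big)\frac{4^{1/3}}{3^{4/3}h^{4/3}}\qquad(h\to0).$$

So the exponent $4/3$ in (10) cannot be lowered, and the constant cannot be reduced by a factor larger than $3/4^{1/3}<1.9$.

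## 6 Conclusion and Remarks

We determined the largest possible error of LBP for the ferromagnetic Ising model on $d$-regular graphs. It is the error on $K_{d+1}$, at every coupling and field. We also showed that coverings never increase the error, and we obtained a bound of optimal order for arbitrary degrees and weights.

We close with three remarks. First, all $d$-regular graphs have the same computation tree. By Theorem 3, every estimate of the marginal that depends only on this tree has worst-case error at least $E_d/2$. The estimate with mean $(B+M_{d+1})/2$ attains this value. So the worst-case error of LBP is exactly twice the best possible for such estimates.

Second, for a $d$-regular graph, Theorem 1 shows that

$$\frac1{|G|}\log Z_G-\frac1{d+1}\log Z_{K_{d+1}}$$

is nondecreasing in $h\ge0$. It tends to $0$ as $h\to\infty$, so it is nonpositive. This recovers the regular Ising case of the theorem of [18]. In the same way, Theorem 2 recovers the covering inequality of [17] for Ising models with nonnegative fields.

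Third, our proofs depend on (GHS). They do not cover negative couplings, fields of both signs, or general higher-order potentials. We also do not know the exact worst case when short cycles are forbidden. For triangle-free graphs the natural candidate is $K_{d,d}$, and Theorem 2 confirms this only among graphs that cover $K_{d,d}$.
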